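# A Continued Fraction Catalog for Radial District Heating Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary district heating networks with a common soil temperature, a common return temperature, and an affine or convex quadratic state equation. For pipes with heat losses but without friction heating, we prove that every supply energy and every reciprocal flow in a tree-shaped part of the network is a continued fraction with nonnegative coefficients. Its variable is an explicit function of the inlet temperature that is the same for all trees. Truncation yields a model catalog whose consecutive levels enclose the exact solution. The error decays geometrically, at an explicit rate that is independent of the number, the arrangement, and the parameters of the pipes. On a fixed temperature range, $\Theta(\log^2(1/\varepsilon))$ bits are necessary and sufficient to describe the normalized inlet flow of such a tree with accuracy $\varepsilon$.

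For networks with friction heating and $c$ cycles we prove a weaker result. For fixed flow directions, and under uniform bounds on temperatures, friction losses, and nodal throughputs, the operation problem reduces, up to $\varepsilon$, to $O(c+1)$ pipes and $O(c+1)$ piecewise polynomial blocks of degree $O(\log(1/\varepsilon))$.

**Key words.** District heating networks, Model catalogs, Continued fractions, Error bounds

## 1. Introduction

District heating is one of the main options for supplying cities with low-carbon heat, and operating these networks leads to hard optimization problems [12]. The difficulty is already present in the stationary regime. A household that receives cooler water draws more of it. This changes the cooling in every pipe upstream and, in turn, the temperature at other households. The energy equations of the pipes are thus coupled nonlinearly even if the network is a tree.

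Optimization methods usually approximate these equations pipe by pipe. A polynomial approximation is used for network expansion in [17], and the recent global optimization method in [14] uses a first-order expansion of the heat loss. Dänschel, Mehrmann, Roland, and Schmidt [4] derive a catalog of three pipe models and select a model and a grid for every pipe adaptively. Under assumptions on the estimators and the multipliers, their algorithm terminates with a small average of pipewise error estimators. These estimators bound the pipewise errors asymptotically. In all of these approaches, the number of unknowns grows with the number of pipes.

Aggregation [2, 13] and model order reduction [16] instead replace many pipes by one small model. The accuracy of such models is assessed by simulation, and we are not aware of error bounds that hold uniformly over all networks. This leaves a basic question open. How large does a model have to be to reproduce the exact physics within a given tolerance?

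We answer this question for tree-shaped subnetworks, which we call districts. We assume a common soil temperature and a common return temperature, and we first neglect friction heating. The exact state of a district is then given by continued fractions with nonnegative coefficients (Theorem 1). Their truncations form a catalog in which the difference of two consecutive levels is a guaranteed bound for the error of the coupled solution. This bound decays geometrically at a rate that is valid for all districts (Theorem 2). The required level is found without a grid and without solving a nonlinear system (Theorem 3). For the state equation of [4] and typical temperatures, eleven numbers describe the inlet flow of any district with a relative error below $3\cdot10^{-7}$. Up to a constant factor, no catalog describes inlet flows with fewer bits (Theorem 4).

With friction heating and cycles we obtain neither enclosures nor an explicit rate. However, for fixed flow directions and under uniform bounds on the state, the number of unknowns can still be bounded in terms of the number of cycles alone (Theorem 5).

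Several ingredients are classical. Continued fractions describe linear passive networks [3] and lead to exponentially convergent grids for linear problems [6]. Padé approximation at an explicitly known state is the basis of holomorphic embedding for power flow [18]. For an affine state equation, a single pipe with one consumer leads to the Lambert function, whose Stieltjes representations are studied in [10]. Our main tool is the theory of holomorphic generators and their resolvents [1, 8, 15]. The new observation is that a pipe acts as such a resolvent, on a convex domain determined by the Riccati form of the energy equation in [4], and that branching preserves this structure.

Section 2 contains the model, and Section 3 the exact solution of a district. We derive error measures in Section 4 and analyze the adaptive algorithm in Section 5. Section 6 treats friction heating and cycles. We give a numerical illustration in Section 7 and conclude in Section 8.

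## 2. Modeling

Let $\Gamma$ be a connected graph with node set $V$ and $N$ edges, which we call streets. It has $c=N-|V|+1$ independent cycles. Every street carries a supply pipe and a return pipe, whose parameters may differ. Every node has a supply copy and a return copy. Apart from this pairing, we use the model of [4].

### 2.1. Pipes

We parameterize a pipe $a$ by $[0,1]$ in flow direction. For a volume flow $\dot V>0$, the internal energy density $e$ satisfies
$$\dot V e'=\tilde r_a\dot V^3-k_a\,(T(e)-T_W).$$
Here, $\tilde r_a\dot V^2$ is the frictional pressure loss, $k_a\ge0$ is the heat transfer coefficient times the wall area, and $T_W$ is the soil temperature. The temperature $T$ is an affine or convex quadratic function with $T(e_W)=T_W$ and $T'(e_W)>0$. All consumers return water with the same energy density $e^{\rm bf}>e_W$.

Let $\Delta=e^{\rm bf}-e_W$. We call $u=(e-e^{\rm bf})/\Delta$ the energy and $q=\Delta\dot V$ the flow, and we measure pressures in units of $\Delta$. The energy equation becomes
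$$u'=\mu_aq_a^2-\frac{\kappa_a}{q_a}\varphi(u),\qquad \varphi(u)=(1+u)(1+\omega u). \tag{1}$$
The constant $\omega\in[0,1)$ is the same for all pipes, and $\omega=0$ is the affine case. The pressure decreases along the pipe by $r_aq_a^2$ plus a constant geodetic term, where $r_a=\tilde r_a/\Delta^3$. The catalog of [4] has three levels:

- **(M1)** $\mu_a=r_a$ and $\kappa_a=k_a(T(e^{\rm bf})-T_W)$.
- **(M2)** The same $\kappa_a$, but $\mu_a=0$, so that friction heating is neglected.
- **(M3)** $\mu_a=\kappa_a=0$.

A pipe without flow transports no energy, and we set $u\equiv-1$ in it.

### 2.2. Nodes, Consumers, and Depot

Mass is conserved at the nodes, and pressures are continuous. The energy at a node is the flow-weighted mean of the arriving energies, and all water leaves with this energy. We write $u_v$ and $Q_v$ for the energy and the throughput of the supply copy of $v$.

Each node has a demand $P_v\ge0$ and is called a consumer if $P_v>0$. A consumer takes the flow $P_v/u_v$ from the supply part and feeds it into the return part with energy $0$. One node is the depot, where the returning water is heated and pressurized.

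The *operation problem* is to minimize a function of the depot variables subject to these equations, to constraints on the depot variables, and to bounds on flows, nodal energies, pressures, and the pressure differences at the consumers.

### 2.3. Blocks and Districts

A *block* is a subtree of $\Gamma$ whose supply pipes are directed away from a node $o$ and whose return pipes are directed toward a node $\hat o$. Water enters the supply part at $o$ and leaves the return part at $\hat o$. In addition, a flow $y\ge0$ may leave the supply part at one node, and a flow $\hat y\ge0$ with energy $\hat u\ge-1$ may enter the return part at one node. We write $V_v$ for the set consisting of $v$ and all nodes downstream of it in the supply part.

A *district* is a block with at least one street, with $o=\hat o$, and without additional flows, in which every leaf other than $o$ is a consumer. Radial networks are districts, and so are the trees attached to the meshed part of a network.

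A *state* of a block is a solution of its flow and energy equations in which all pipe flows, nodal throughputs, and supply energies are positive. Solutions of (1) are monotone, so the energy is then also positive inside the supply pipes.

**Lemma 1.** *For given $u_o,y,\hat y,\hat u$ and any choice of model levels, a block has at most one state.*

*Proof.* Consider two states, and mark the second by a tilde. We show by induction from the leaves that $u_v\ge\tilde u_v$ implies $q_a\le\tilde q_a$ for all supply pipes $a=(v,v')$, and hence $Q_v\le\tilde Q_v$.

Suppose that $q_a>\tilde q_a$. For $u>0$, the right-hand side of (1) is nondecreasing in $q_a$, so the comparison principle gives $u_{v'}\ge\tilde u_{v'}$. By induction, $q_a=Q_{v'}\le\tilde Q_{v'}=\tilde q_a$, which is a contradiction.

Thus, equal energies at a node imply equal flows in its outgoing pipes and equal energies at their ends. Starting at $o$, we see that the supply parts agree. The return part is then determined from its leaves. ∎

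## 3. Exact Solution of a District

In Sections 3–5, all pipes are of level (M2) or (M3). The variable
$$z=\Phi(u)=\int_0^u\frac{ds}{\varphi(s)}=\frac1{1-\omega}\log\frac{1+u}{1+\omega u}$$
turns (1) on a supply pipe $a=(v,v')$ into
$$z_v=z_{v'}+\kappa_a/Q_{v'}. \tag{2}$$
The inverse $U$ of $\Phi$ solves the Riccati equation $U'=\varphi(U)$ and is given by
$$U(z)=\frac{H(z)}{H'(z)}=\frac{e^{(1-\omega)z}-1}{1-\omega e^{(1-\omega)z}},\qquad H(z)=\frac{e^{-\omega z}-e^{-z}}{1-\omega}.$$
Let $z_*=\log(1/\omega)/(1-\omega)$ and $H_*=H(z_*)=\omega^{\omega/(1-\omega)}$. For $\omega=0$, we set $z_*=\infty$ and $H_*=1$. The variable of our catalog is
$$x=X(\Phi(u_o)),\qquad X=\frac{H}{H_*-H}. \tag{3}$$
It increases from $0$ to $\infty$ as $u_o$ does. For $\omega=0$, it is simply $x=u_o$.

### 3.1. An Invariant Domain

For $\omega>0$, let
$$D=\Big\{s+it:\ |t|<\pi,\ (1-\omega)s<\log\frac{\sin t}{\sin\omega t}\Big\},$$
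where the quotient is $1/\omega$ at $t=0$. For $\omega=0$, let $D$ be the strip $|t|<\pi$. We denote the upper half-plane by $\mathbb H$, and we set $D^+=D\cap\mathbb H$ and $\Omega=\mathbb C\setminus(-\infty,-1]$.

**Lemma 2.** *The domain $D$ is convex. The function $X$ maps $D$ conformally onto $\Omega$ and $D^+$ onto $\mathbb H$. The function $U$ is holomorphic on $D$ and maps $D^+$ into $\mathbb H$.*

*Proof.* For $\omega=0$ we have $X=U=e^z-1$, and the claims are clear. Let $\omega>0$. The even function $\log(\sin t/\sin\omega t)$ tends to $-\infty$ as $|t|\to\pi$. Its second derivative is
$$\frac{\omega^2}{\sin^2\omega t}-\frac1{\sin^2t}\le0,$$
because $\sin\omega t\ge\omega\sin t$ on $[0,\pi]$. Hence, $D$ is convex and $\operatorname{Re}z<z_*$ on $D$. In particular, $|\omega e^{(1-\omega)z}|<1$ on $D$, so $H'$ has no zero and $U$ has no pole there. Moreover, $U$ is a real Möbius transform of $e^{(1-\omega)z}$ with determinant $1-\omega>0$. This gives $U(D^+)\subset\mathbb H$.

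The formula
$$(1-\omega)\operatorname{Im}H(s+it)=e^{-s}\sin t-e^{-\omega s}\sin\omega t$$
shows that $\operatorname{Im}H$ is positive in $D^+$ and vanishes on its boundary. Also, $|H|\to\infty$ as $s\to-\infty$. Thus, $H:D^+\to\mathbb H$ is proper and locally biholomorphic. It is therefore a covering, and hence a bijection.

On $(-\infty,z_*)$, the function $H$ increases from $-\infty$ to $H_*$. By symmetry, $H$ maps $D$ bijectively onto $\mathbb C\setminus[H_*,\infty)$. The Möbius map in (3) sends this set onto $\Omega$ and preserves $\mathbb H$. ∎

The function
$$\lambda(x)=\frac{\sqrt{1+x}-1}{\sqrt{1+x}+1} \tag{4}$$
maps $\Omega$ conformally onto the unit disk $\mathbb D$. Let $\psi:\mathbb D\to D$ be the inverse of $\lambda\circ X$, and define $n$ on $D$ by $n(\psi(\lambda))=\lambda\psi'(\lambda)$. The only zero of $n$ is $0$, and $n'(0)=1$.

By Study's theorem, a conformal map of $\mathbb D$ onto a convex domain maps every concentric subdisk onto a convex domain; see [7, Section 2.5]. Thus, $D_\rho=\psi(\rho\mathbb D)$ is convex for $0<\rho<1$. Since $n$ is an outer normal on its boundary, we have
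$$\operatorname{Re}\frac{\zeta-z}{n(\zeta)}\ge0\qquad\text{for }\zeta\in\partial D_\rho,\ z\in\overline{D_\rho}, \tag{5}$$
with strict inequality for $z\in D_\rho$.

Let $\mathcal G$ be the set of holomorphic functions $G$ on $D$ that are real on the real axis, vanish at $0$, and satisfy $\operatorname{Re}(G/n)>0$ on $D$. At $0$, this means $G'(0)>0$.

The inequality is the Berkson–Porta condition for generators [1], transferred to $D$. The existence of the resolvent $J$ in the next lemma is known for bounded convex domains [15], and all of part (iii) is known for the disk [8]. We adapt the argument to our unbounded domain. The three parts correspond to a consumer, a branching, and a pipe.

**Lemma 3.**

*(i) $U\in\mathcal G$.*

*(ii) If $G_1,\dots,G_k\in\mathcal G$ and $p_1,\dots,p_k>0$, then $(\sum_jp_j/G_j)^{-1}\in\mathcal G$.*

*(iii) Let $G\in\mathcal G$ and $\kappa\ge0$. For every $z\in D$, the equation $\zeta+\kappa G(\zeta)=z$ has a unique solution $\zeta=J(z)$ in $D$. The map $J$ is holomorphic and real on the real axis, with $J(0)=0$ and $J'(0)>0$. It maps $D^+$ and $(0,z_*)$ into themselves, and $G\circ J\in\mathcal G$.*

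*Proof.* By (3) and (4), $H(\psi(\lambda))=4H_*\lambda/(1+\lambda)^2$. Logarithmic differentiation gives $U/n=(1+\lambda)/(1-\lambda)$, which proves (i). Part (ii) holds because the right half-plane is closed under reciprocals and positive combinations.

For (iii), we may assume $\kappa>0$. Let $z\in D_\rho$ and $t\in[0,\kappa]$. By (5), the quotient $(\zeta-z+tG(\zeta))/n(\zeta)$ has positive real part on $\partial D_\rho$. Hence, the number of zeros of $\zeta-z+tG(\zeta)$ in $D_\rho$, counted with multiplicity, is independent of $t$ and equals one.

This holds for all larger $\rho<1$ as well. So there is exactly one zero $J(z)$ in $D$, it is simple, and $J(D_\rho)\subset D_\rho$. The implicit function theorem shows that $J$ is holomorphic, with $J(0)=0$ and
$$J'(0)=\frac1{1+\kappa G'(0)}>0.$$

The map $J$ is injective because $z=J(z)+\kappa G(J(z))$. By uniqueness, $J(\bar z)=\overline{J(z)}$. Thus, $J(z)$ is real if and only if $z$ is real. Since $J'(0)>0$, the sets $D^+$ and $(0,z_*)$ are mapped into themselves.

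Finally, every $z\in D\setminus\{0\}$ lies on some $\partial D_\rho$, and then $J(z)\in\overline{D_\rho}$. By (5),
$$\operatorname{Re}\frac{G(J(z))}{n(z)}=\frac1\kappa\operatorname{Re}\frac{z-J(z)}{n(z)}\ge0.$$
This harmonic function is positive at $0$, and hence everywhere. ∎

### 3.2. Representation of the State

Let $\mathcal S$ be the set of functions
$$F(x)=\alpha_0\,x\int_{[0,1]}\frac{d\sigma(t)}{1+tx},\qquad x\in\Omega, \tag{6}$$
where $\alpha_0>0$ and $\sigma$ is a probability measure. We use two classical facts.

First, let $F$ be holomorphic on $\Omega$ and real on $(-1,\infty)$, with $F(0)=0$ and $F(\mathbb H)\subset\mathbb H$. The Nevanlinna representation [5, Chapter II] gives
$$F(x)=\beta x+\int_{[1,\infty)}\Big(\frac1s-\frac1{s+x}\Big)d\varsigma(s)$$
with $\beta\ge0$ and a nonnegative measure $\varsigma$ such that $\int s^{-2}d\varsigma<\infty$. The substitution $t=1/s$ shows that $F\in\mathcal S$.

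Second, Wall's theorem [19, Theorem 69.2] states that a power series is the Taylor series of some $F\in\mathcal S$ if and only if it is the expansion of a continued fraction
$$\cfrac{\alpha_0x}{1+\cfrac{\alpha_1x}{1+\cfrac{\alpha_2x}{1+\cdots}}}\qquad\text{with}\qquad\alpha_j=(1-g_{j-1})g_j\quad(j\ge1), \tag{7}$$
where $\alpha_0>0$ and $g_0,g_1,\ldots\in[0,1]$. The fraction ends at the first vanishing coefficient, if there is one.

**Theorem 1 (Exact solution).** *A district with pipes of level (M2) or (M3) has exactly one state for every $u_o>0$. For every node $v$, the quantities $u_v$ and $1/Q_v$, as functions of the variable $x$ in (3), belong to $\mathcal S$. In particular, each has an expansion (7) with $\alpha_0>0$ and $\alpha_1,\alpha_2,\ldots\in[0,1]$.*

*Proof.* Starting at the leaves, define
$$\frac1{G_v}=\frac{P_v}U+\sum_{a=(v,v')}\frac1{G_{v'}\circ J_a},\qquad J_a=(\mathrm{id}+\kappa_aG_{v'})^{-1}. \tag{8}$$
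By Lemma 3, these functions are well-defined and $G_v\in\mathcal G$. For $z\in D$, we then start at the root and set
$$z_o=z,\qquad z_{v'}=J_a(z_v),\qquad u_v=U(z_v),\qquad 1/Q_v=G_v(z_v). \tag{9}$$
The definition of $J_a$ is Equation (2), and (8) is mass conservation. For $z=\Phi(u_o)\in(0,z_*)$, all $z_v$ lie in $(0,z_*)$. Hence, (9) is the supply part of a state, which is unique by Lemma 1.

As functions of $z$, both $u_v$ and $1/Q_v$ are holomorphic on $D$, real on the real axis, and zero at $0$. By Lemmas 2 and 3, $u_v$ maps $D^+$ into $\mathbb H$. The same then holds for
$$\frac1{Q_v}=\Big(\sum_{k\in V_v}\frac{P_k}{u_k}\Big)^{-1}.$$
Composing with $X^{-1}$ and using the two facts above completes the proof. ∎

Differentiating (8) at $0$ gives
$$\frac1{G_o'(0)}=\sum_vP_v+\sum_a\kappa_a, \tag{10}$$
where the second sum runs over the supply pipes. Since $X'(0)=1/H_*$, the first coefficient of $1/Q_o$ is $\alpha_0=H_*G_o'(0)$.

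**Remark 1.** The tail of (7) again has the form (7). Hence, every flow can be written as
$$Q_v=\frac1{\alpha_0}\Big(\frac1x+\alpha_1\int_{[0,1]}\frac{d\tilde\sigma(t)}{1+tx}\Big)$$
with a probability measure $\tilde\sigma$. It follows that $0\le(-x)^kQ_v^{(k)}(x)\le k!\,Q_v(x)$ for all $k$ and all $x>0$. Thus, flows and frictional pressure losses are nonincreasing and convex in $x$, and the relative sensitivities of the flows are bounded independently of the district.

## 4. Error Measures

For $F\in\mathcal S$, let $F_m$ be the fraction (7) truncated after $\alpha_m$. *Level $m$* of our catalog replaces each of the functions $u_v$ and $1/Q_v$ by its truncation. We define the exact error measure and its estimator by
$$\nu_m(x)=\Big|\log\frac{F(x)}{F_m(x)}\Big|,\qquad\eta_m(x)=\Big|\log\frac{F_{m+1}(x)}{F_m(x)}\Big|.$$
The estimator compares two levels, as in [4]. The exact measure, however, refers to the coupled solution of the entire district.

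Truncation bounds for (7) with the rate $\lambda$ go back to Gragg [9]. We give a short proof of the version that we need.

**Lemma 4.** *Let $F,\tilde F\in\mathcal S$ satisfy $F/\tilde F=1+O(x^{m+1})$ at $0$. Then*
$$\big|\log(F(x)/\tilde F(x))\big|\le4\operatorname{artanh}\big(\lambda(x)^{m+1}\big)\qquad\text{for all }x>0.$$

*Proof.* For $x\in\Omega$, the number $s=\sqrt{1+x}$ has positive real part. So does $s/(1+tx)=((1-t)/s+ts)^{-1}$ for $t\in[0,1]$. By (6), both $sF/x$ and $s\tilde F/x$ have positive real part. Hence, $F/\tilde F$ has a holomorphic square root $R$ with positive real part. The function
$$\frac{R-1}{R+1}=\tanh\Big(\frac14\log\frac F{\tilde F}\Big)$$
is bounded by one and vanishes to order at least $m+1$ at $0$. The claim follows from the Schwarz lemma in the variable $\lambda$. ∎

**Theorem 2 (Enclosure).** *Let $F$ be one of the functions $u_v$ or $1/Q_v$ of a district with pipes of level (M2) or (M3). For all $x>0$ and $m\ge0$, we have*
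$$F_1\le F_3\le\dots\le F\le\dots\le F_2\le F_0$$
*and*
$$\nu_m+\nu_{m+1}=\eta_m\le4\operatorname{artanh}\big(\lambda(x)^{m+1}\big). \tag{11}$$
*Moreover, $\eta_m$ is nondecreasing in $x$.*

*Proof.* Setting $g_j=0$ for $j>m$ shows that $F_m\in\mathcal S$. Both $F/F_m$ and $F_{m+1}/F_m$ are $1+O(x^{m+1})$. Lemma 4 thus gives the bound in (11) and the convergence $F_m(x)\to F(x)$.

The maps $t\mapsto1+\alpha_jx/t$ are nonincreasing and send $[1,\infty)$ into itself. Hence, the even truncations decrease and the odd ones increase. This proves the enclosure and the equality in (11).

For the last claim, write $F_m=\alpha_0xA_m/B_m$. Both $A_m$ and $B_m$ satisfy the recursion $Y_m=Y_{m-1}+\alpha_mxY_{m-2}$, with $A_{-1}=0$ and $A_0=B_{-1}=B_0=1$. They have nonnegative coefficients, with $\deg A_m\le\lfloor m/2\rfloor$ and $\deg B_m\le\lceil m/2\rceil$. By induction,
$$A_mB_{m+1}-A_{m+1}B_m=(-1)^m\alpha_1\cdots\alpha_{m+1}x^{m+1}.$$
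Therefore,
$$e^{\eta_m}=1+\alpha_1\cdots\alpha_{m+1}\frac{x^{m+1}}{W(x)},$$
where $W=A_{m+1}B_m$ for even $m$ and $W=A_mB_{m+1}$ for odd $m$. The polynomial $W$ has nonnegative coefficients and degree at most $m+1$. So $x^{m+1}/W(x)$ is nondecreasing. ∎

**Remark 2.** The remaining variables of a district can be enclosed as well. Pressure losses are monotone in the flows. In the return part, the flux $h=q(1+u)\ge0$ is additive at nodes, and a consumer injects a flux equal to its flow. In a pipe, $h'=-\kappa_a\varphi(h/q_a-1)$, and the right-hand side is nondecreasing in $q_a$. Lower and upper bounds on the flows thus give lower and upper bounds on $h$, and hence on the return energies. If these enclosures respect the bounds of the operation problem, then so does the exact state.

## 5. Adaptive Algorithm

### 5.1. Finite Termination

Let $u^+$ be the largest inlet energy of interest, and let $x^+$ be the corresponding value of (3). Since $\eta_m$ is monotone, one evaluation at $x^+$ certifies the whole range. The level can therefore be selected before any optimization problem is solved.

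**Algorithm 1 (Level control).** The input is a district, the value $x^+$, and a tolerance $\varepsilon>0$. For $m=0,1,2,\dots$, do the following.

1. Evaluate (8) and (9) in Taylor series at $0$, truncated after order $m+2$, and substitute $z=X^{-1}(x)$.
2. Compute $\alpha_0,\dots,\alpha_{m+1}$ for all functions $u_v$ and $1/Q_v$.
3. If $\eta_m(x^+)\le\varepsilon$ for all of them, return level $m$.

**Theorem 3 (Finite termination).** *For every district with pipes of level (M2) or (M3), Algorithm 1 stops with*
$$m+1\le\left\lceil\frac{\log\coth(\varepsilon/4)}{\log(1/\lambda(x^+))}\right\rceil.$$
*For all $u_o\in(0,u^+]$, the returned model reproduces every $u_v$ and every $Q_v$ up to a factor $e^{\pm\varepsilon}$. Given $\omega$, $H_*$, and $x^+$, iteration $m$ takes $O(N(m+1)^3)$ arithmetic operations for a district with $N$ streets.*

*Proof.* The first two claims follow from Theorem 2. All series in Step 1 vanish at $0$ and have a nonzero linear term. Their truncations are thus obtained by $O(N)$ sums, reciprocals, compositions, and reversions of truncated series, where reciprocals are taken after division by the variable. Each such operation costs $O((m+1)^3)$.

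In Step 2, we write $\alpha_0x/F=1+\alpha_1x\tilde F$ with $\tilde F(0)=1$, then expand $1/\tilde F$ in the same way, and so on. This takes at most $m+1$ reciprocals per function. Step 3 only compares $F_m(x^+)$ and $F_{m+1}(x^+)$. ∎

### 5.2. Can a Catalog Be Smaller?

Multiplying all $P_v$ and $\kappa_a$ by a common factor multiplies the flows by this factor and leaves the energies unchanged. We call a district *normalized* if the sum in (10) equals one.

Fix $0<u^-<u^+$. Let $M(\varepsilon)$ be the smallest number of functions on $[u^-,u^+]$ such that the inlet flow $Q_o$ of every normalized district of level (M2) agrees with one of them up to a factor $e^{\pm\varepsilon}$. These functions may be of any form. Thus, $\log_2M(\varepsilon)$ is the number of bits that the best possible catalog needs.

For balls of holomorphic functions, the corresponding order is $\log^2(1/\varepsilon)$; see [11]. We show that very simple networks already attain it.

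**Theorem 4 (Optimality).** *We have $\log M(\varepsilon)=\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. The upper bound is attained by rounding the coefficients in (7). For every fixed $\tau_0\in(0,1)$, the lower bound already holds for stars in which each pipe and its consumer satisfy $\kappa\le\tau_0(\kappa+P)$. The constants depend only on $\omega$, $u^\pm$, and $\tau_0$.*

*Proof.* For a normalized district, $F=1/Q_o$ has $\alpha_0=H_*$. By (11), some level $m=O(\log(1/\varepsilon))$ has error at most $\varepsilon/2$.

Write $F_m=\alpha_0x/t_1$ with $t_j=1+\alpha_jx/t_{j+1}$ and $t_{m+1}=1$. Then $|\partial\log t_j/\partial\alpha_j|\le x$ and $|\partial\log t_j/\partial\log t_{j+1}|\le1$. Rounding $\alpha_1,\dots,\alpha_m\in[0,1]$ down to multiples of $\varepsilon/(2mx^+)$ thus changes $\log F_m$ by at most $\varepsilon/2$. This proves the upper bound.

For the lower bound, we study the Taylor coefficients of $\Psi(z)=zQ_o=z/G_o(z)$ at $0$.

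*One pipe.* Let $\kappa=\tau$ and $P=1-\tau$. Write $U(\zeta)=\zeta(1+\chi(\zeta))$, where $\chi(\zeta)=\gamma\zeta+O(\zeta^2)$ and $\gamma=(1+\omega)/2$. If $\zeta$ is the value of $\Phi$ at the consumer, then (2) gives
$$Z:=(1-\tau)z=\zeta(1+\tau\chi(\zeta)),\qquad\Psi=Z/U(\zeta).$$
By the residue formula, the coefficient of $z^j$ in $\Psi$ is
$$b_j(\tau)=(1-\tau)^j\,[\zeta^j]\,\frac{1+\tau(\zeta\chi)'}{(1+\chi)(1+\tau\chi)^j},$$
where $[\zeta^j]$ extracts the coefficient of $\zeta^j$. In the fraction, each factor $\tau$ comes with at least one factor $\zeta$. So the extracted coefficient is a polynomial in $\tau$ of degree at most $j$. For $j\ge1$, its coefficient of $\tau^j$ is
$$[\zeta^j]\,\frac{1+2\gamma\zeta}{(1+\gamma\zeta)^j}=-\frac{(-\gamma)^j}j\binom{2j-2}{j-1}.$$
Hence, $b_j$ has degree exactly $2j$, and its leading coefficient has modulus at least $2^{-j}$.

*Stars.* Fix $k\ge1$. Let $L_j$ be the Legendre polynomials on $[0,1]$, scaled so that $L_j(1)=\max|L_j|=1$. Let $s_l$ and $W_l$ be the nodes and weights of the Gauss rule with $2k+1$ nodes. For $\beta\in[-\frac1{2k},\frac1{2k}]^k$, set
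$$w_l=W_l\Big(1+\sum_{j=1}^k\beta_jL_{2j}(s_l)\Big)>0.$$
Consider the star with $\kappa_l=w_l\tau_0s_l$ and $P_l=w_l(1-\tau_0s_l)$. The Gauss rule is exact up to degree $4k+1$. So this star is normalized, and for $1\le i\le k$ the $i$th coefficient of its function $\Psi$ is
$$\sum_lw_lb_i(\tau_0s_l)=\int_0^1b_i(\tau_0s)\Big(1+\sum_{j=1}^k\beta_jL_{2j}(s)\Big)ds.$$
This is an affine map of $\beta$ with a triangular matrix. Since
$$\int_0^1s^{2j}L_{2j}\,ds=\frac{((2j)!)^2}{(4j+1)!}\ge80^{-j},$$
the $j$th diagonal entry has modulus at least $(\tau_0^2/160)^j$. The coefficient vectors of these stars therefore fill a subset of $\mathbb R^k$ of volume at least $C^{-k^2}$. Here and below, $C$ is independent of $k$ and $\varepsilon$.

*Counting.* For a normalized district, $n/G_o$ has positive real part and equals one at $0$. Hence, the functions $\Psi$ are uniformly bounded on compact subsets of $D$.

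If two districts are represented by the same catalog entry, their functions $\Psi$ differ by at most $C\varepsilon$ on $I=\Phi([u^-,u^+])$. We apply the two-constants theorem on $D_\rho\setminus I$ for a fixed $D_\rho\supset I$. It shows that they differ by at most $C\varepsilon^\theta$ on a fixed disk around $0$, with a fixed $\theta>0$. By Cauchy's estimate, their first $k$ coefficients differ by at most $C^k\varepsilon^\theta$.

Each entry thus covers a volume of at most $C^{k^2}\varepsilon^{\theta k}$, and we obtain
$$\log M(\varepsilon)\ge\theta k\log(1/\varepsilon)-Ck^2.$$
The choice $k=\lfloor\theta\log(1/\varepsilon)/(2C)\rfloor$ completes the proof. ∎

## 6. Friction Heating and Cycles

We now allow all three levels and an arbitrary graph $\Gamma$.

**Assumption 1.** There are constants $0<u^-\le u^+$, $\Pi>0$, and $0<q^-\le q^+$ such that the following holds at every feasible point.

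- Nodal energies lie in $[u^-,u^+]$ in the supply part and in $[-1,u^+]$ in the return part.
- The sum of $r_aq_a^2$ along every path of pipes in flow direction is at most $\Pi$.
- All nodal throughputs lie in $[q^-,q^+]$.

The second condition follows from pressure bounds and bounded height differences. The third is a quantitative form of the positive inflow that the mixing model requires [12]. Individual pipes may still stagnate.

We call a state of a block *admissible* if its supply energies and friction losses satisfy these bounds, if $\hat u\le u^++\Pi$, and if the nodes that carry $y$ and $\hat y$ have throughput at least $q^-$. The *port variables* of a block are
$$\xi=\big(u_o,\ \log(q^-+y),\ \log(q^-+\hat y),\ \hat u\big).$$
For a district, only $u_o$ is present.

**Lemma 5.** *There is $\delta_0>0$, depending only on $\omega,u^-,u^+,\Pi$, with the following property. Every admissible state of a block with port variables $\xi^0$ extends to a holomorphic family of solutions of the block equations on $\|\xi-\xi^0\|_\infty<\delta_0$. For real $\xi$ with $y,\hat y\ge0$, these solutions are states. Nodal energies, logarithms of flows in the block, and pressure losses along paths differ from their values at $\xi^0$ by at most one.*

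*Proof.* A superscript $0$ marks the given state. All constants depend only on $\omega,u^-,u^+,\Pi$. Let $\delta>0$ be small, and let $\|\xi-\xi^0\|_\infty<\delta^2$.

*Supply part.* Set $m_a=\mu_a(q_a^0)^2+\kappa_a/q_a^0$. Since $\varphi(u^0)\ge1$, integrating (1) gives
$$\sum_am_a\le u^++2\Pi\quad\text{along every path from }o. \tag{12}$$
We look for $u=u^0+w$, where $w$ is a continuous complex function on the union of the supply pipes with $\|w\|_\infty<\delta$. With $Y_k=P_k/(u_k^0)^2$, mass conservation gives
$$Q_v=Q_v^0-\sum_{k\in V_v}Y_kw_k+O(\delta^2)Q_v^0=Q_v^0\,(1+O(\delta)).$$
The change of $y$ is part of the remainder, because $q^-+y^0\le2Q_v^0$ if $y$ leaves at a node of $V_v$. On $a=(v,v')$, Equation (1) becomes
$$w'=-Aw-R\sum_{k\in V_{v'}}Y_kw_k+f, \tag{13}$$
where
$$A=\frac{\kappa_a\varphi'(u^0)}{q_a^0}\ge0,\qquad R=2\mu_aq_a^0+\frac{\kappa_a\varphi(u^0)}{(q_a^0)^2}\ge0.$$
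The remainder $f$ depends holomorphically on $(w,\xi)$ and satisfies $|f|\le C\delta^2m_a$.

We first solve (13) for given $f$ and $w_o$. Set $E=\exp\int A$, $\beta=\int Ef$, and $\tilde w=Ew-\beta$, where the integrals run along the path from $o$. By (12), we have $1\le E\le C$ and $\|\beta\|_\infty\le C\delta^2$. Equation (13) turns into
$$\tilde w_{v'}=\tilde w_v-\tilde R_aj_{v'},\qquad j_{v'}=\sum_{k\in V_{v'}}\frac{Y_k}{E_k}(\tilde w_k+\beta_k),\qquad\tilde R_a=\int_aER\ge0.$$
Inside a pipe, $\tilde w$ is a convex combination of its end values.

By elimination from the leaves, $j_{v'}=\bar Y(\tilde w_{v'}+\bar\beta)$ for some $\bar Y\ge0$ and $|\bar\beta|\le\|\beta\|_\infty$. Indeed, this relation implies
$$\tilde w_{v'}=\frac{\tilde w_v-\tilde R_a\bar Y\bar\beta}{1+\tilde R_a\bar Y},\qquad j_{v'}=\frac{\bar Y}{1+\tilde R_a\bar Y}(\tilde w_v+\bar\beta),$$
and adding such terms at $v$ preserves its form. Hence, there is a unique solution. Each $\tilde w_{v'}$ is a convex combination of $\tilde w_v$ and $-\bar\beta$, so $\|\tilde w\|_\infty\le\max\{|w_o|,\|\beta\|_\infty\}$.

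Let $\mathcal T(w,\xi)$ be the solution of (13) for $f=f(w,\xi)$ and the initial value $u_o-u_o^0$. This map is holomorphic, and $\|\mathcal T\|_\infty\le C\delta^2$. For small $\delta$, Cauchy's estimate shows that it is a contraction of the ball $\|w\|_\infty\le\delta/2$, uniformly in $\xi$. Its fixed point is holomorphic in $\xi$, real for real $\xi$, and zero at $\xi^0$.

*Return part.* All return flows now satisfy $q=q^0(1+O(\delta))$. The flux $h=q(1+u)$ is additive at nodes and satisfies $h'=\mu_aq^3-\kappa_a\varphi(u)$ in the pipes. In the given state, $-1\le u^0\le u^++2\Pi$.

Fix a point of the return part, and let $q_*$ be its flow in the given state. Upstream of this point, the injected flux is at most $Cq_*$. The friction heat $\sum_a\int\mu_a(q_a^0)^3$ is at most $\Pi q_*$, as one sees by decomposing the flow into paths. Since $h^0\ge0$, the upstream heat loss $\sum_a\int\kappa_a\varphi(u^0)$ is also at most $Cq_*$.

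Let $d=h-h^0$. Then
$$u-u^0=\frac dq+(1+u^0)\Big(\frac{q^0}q-1\Big),\qquad\varphi(u)-\varphi(u^0)=B\,(u-u^0),$$
where $B=\varphi'(u^0)+\omega(u-u^0)$.

Suppose that $|u-u^0|\le(1-\omega)/2$ upstream of the point. Since $\varphi'(u^0)\ge1-\omega$, we have $|\arg B|\le\pi/6$ there, and hence $\operatorname{Re}(B/q)\ge0$. Using $1+u^0\le C\varphi(u^0)$, we obtain
$$d'=-\frac{\kappa_aB}q\,d+O(\delta)\big(\mu_a(q_a^0)^3+\kappa_a\varphi(u^0)\big).$$
The first term does not increase $|d|$, and the injected fluxes change by $O(\delta)q_*$ in total. Thus, $|d|\le C\delta q_*$ and $|u-u^0|\le C\delta$ at the point.

For small $\delta$, this is strictly better than the supposed bound. By continuation from the leaves, the solution exists on the whole return part and satisfies $|u-u^0|\le C\delta$. It depends holomorphically on $\xi$.

All quantities in the statement change by at most $C\delta$. The claim follows with $\delta_0=\delta^2$ for a sufficiently small $\delta$. ∎

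In the next theorem, errors of flows are measured in the logarithm.

**Theorem 5 (Reduction).** *Suppose that Assumption 1 holds. Fix the flow directions of all pipes, with zero flow allowed, and let $0<\varepsilon<1$. There is a reduced problem with the same objective that consists of $O(c+1)$ of the original nodes and pipes and of $O(c+1)$ blocks with $O(1)$ unknowns each. Every block is described by piecewise polynomials in its at most four port variables. They have degree at most $\lceil\log_2(4/\varepsilon)\rceil$ and at most $C(1+\log(q^+/q^-))^2$ pieces, where $C$ depends only on $\omega,u^-,u^+,\Pi$. Moreover, the following holds.*

*(i) Every feasible point of the operation problem with these directions restricts to a feasible point of the reduced problem.*

*(ii) Every feasible point of the reduced problem extends to a point of the same cost that satisfies all pipe and consumer equations exactly. Only the bounds and the $O(c+1)$ conditions that couple the blocks to the rest may be violated, each by at most $\varepsilon$.*

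*Proof.* We may assume that there is a feasible point with the given directions.

*Decomposition.* Every node other than the depot has an incoming supply pipe. As there are $|V|-1+c$ supply pipes, at most $c$ of these nodes have more than one. In the same way, each has an outgoing return pipe, and at most $c$ have more than one.

Mark these exceptional nodes, the depot, and the ends of the $c$ streets outside a spanning tree. Then also mark the branch nodes of the smallest subtree of the spanning tree that connects the marked nodes. At most $8c+2$ nodes are marked.

After the marked nodes are removed, every component is a tree that is attached by one or two streets. Indeed, a third street would produce an unmarked branch node. The components with two attaching streets, together with the tree streets between marked nodes, form the edges of a tree on the marked nodes. So there are $O(c+1)$ of them.

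A component with $k$ nodes has $k-1$ inner streets, and each of its nodes has exactly one incoming supply pipe. Hence, exactly one attaching supply pipe enters the component, and the inner supply pipes point away from the entry node. The same argument applies to the return pipes.

Components with two attaching streets are thus blocks. Those with one attaching street form a district together with their marked node, and we merge all districts at the same node. We retain the marked nodes with their consumers, the streets between marked nodes, and the attaching streets of the components that have two. Every feasible point induces an admissible state in each block.

*Approximation.* The port variables lie in
$$[u^-,u^+]\times[\log q^-,\log(2q^+)]^2\times[-1,u^++\Pi].$$
Cover this box by cubes of side length $\delta_0/2$. For each block, discard the cubes that contain the port variables of no admissible state. In every other cube, choose such a point $\xi^0$. Replace each quantity of Lemma 5 by its Taylor polynomial at $\xi^0$ of degree $m=\lceil\log_2(4/\varepsilon)\rceil$. Cauchy's estimate on complex lines through $\xi^0$ bounds the error on the cube by $\sum_{j>m}2^{-j}\le\varepsilon/4$.

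The unknowns of a block are its port variables, the pressures at $o$ and $\hat o$, and the other flows, energies, and pressures at its boundary. We require that $\xi$ lies in one of the remaining cubes and that the boundary values agree with their polynomials up to $\varepsilon/2$. We also require that the polynomials satisfy the interior bounds up to $\varepsilon/2$. Each of these conditions involves at most two polynomials.

By Lemma 1, the state induced by a feasible point belongs to the family of its cube. This proves (i). For (ii), we fill each block with the member of the family at the given $\xi$. Each relaxed condition is then violated by at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. ∎

**Remark 3.** Theorem 5 bounds the number of unknowns and equations. The interior bounds remain as $O(N)$ explicit inequalities. Unlike Theorem 3, it is an existence result, since we do not analyze the cost of finding the points $\xi^0$.

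## 7. Numerical Illustration

The following numbers are direct evaluations of our formulas.

First, consider one pipe with $\omega=0$ and $\kappa=P=1$. The energy $u=1/Q_o$ at the consumer solves $(1+u)e^u=1+x$. Reversion of this series gives
$$\alpha_0=\tfrac12,\qquad\alpha_1=\tfrac38,\qquad\alpha_2=\tfrac{11}{72},\qquad\alpha_3=\tfrac{221}{792}.$$
At $x=1$, the levels alternate around the exact value, as Theorem 2 states.

| Level | 0 | 1 | 2 | 3 | exact |
|---|---|---|---|---|---|
| $u$ | 0.50000 | 0.36364 | 0.37727 | 0.37454 | 0.37482 |

Second, consider the state equation of [4],
$$T(e)=59.2453\,e^2+220.536\,e+274.93729,$$
with $T$ in K and $e$ in GJ/m³. We take $T_W=278$ K, $e^{\rm bf}=0.25$ (about 334 K), and inlet energy densities up to $0.5$ (about 400 K). Then $\omega\approx0.0592$, $x^+\approx1.435$, and $\lambda(x^+)<0.22$.

By (11), the error of level 10 is below $3\cdot10^{-7}$. This holds for every flow and every scaled supply energy $u_v$ in every district of level (M2), whatever its size, demands, and insulation.

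## 8. Conclusion

Without friction heating, a tree-shaped part of a stationary district heating network is described exactly by continued fractions in one universal variable. The resulting catalog has guaranteed two-sided error bounds, and the level needed for a given tolerance is bounded independently of the network. For the inlet flow, its description length is optimal up to a constant factor. With friction heating and cycles, a reduction to $O(c+1)$ components remains possible for fixed flow directions under Assumption 1.

Our proof of the enclosures uses that the soil and return temperatures are the same throughout the district. We leave open whether comparable enclosures exist for consumer-specific return temperatures, for level (M1), or in the instationary regime.
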